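\documentclass[12pt,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\kl}{\underline{k}}
\newcommand{\ku}{\bar{k}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Cycles and chaos of feedback solutions in an advertising oligopoly with bounded investments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hattori and Tanaka claim that the memoryless closed-loop solution and the feedback solution of an advertising oligopoly are equivalent if advertising does not spill over. We show how far apart they can be when investments lie in a compact interval and spillovers are linear or absent. First, we give one linear and quadratic oligopoly of $n$ firms whose open-loop and closed-loop solutions converge, while its feedback solutions approximate, up to the unit of time, every smooth inward pointing dynamics on an $(n-1)$-dimensional simplex of market shares. The cost coefficient and the interval are specially chosen, and either the firms are patient or the interval is narrow, but the game does not depend on the dynamics. Second, under general analytic demand and cost functions and any discount rate, every sufficiently narrow interval around a nondegenerate closed-loop steady state admits symmetric feedback solutions with stable cycles, and it admits chaotic ones if and only if $n\geq 3$. All the strategies we construct are analytic and form equilibria on the whole state space.
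\end{abstract}

\begin{description}
\item[Keywords:] advertising; differential game; feedback solution; limit cycle; chaos
\end{description}

\begin{description}
\item[JEL Classification No.:] C62, C73, L13, M37.
\end{description}

\section{Introduction}

In this paper we ask what can be predicted about the feedback solutions of a dynamic oligopoly with advertising. \cite{ht} extended the linear and quadratic model of \cite{cl} to general demand and cost functions. They ranked the steady states of the open-loop solution and of a memoryless closed-loop solution. Their Proposition 2 states that, without spillovers, the latter is equivalent to the feedback solution. The proof differentiates the Hamilton-Jacobi-Bellman (HJB) equation of a firm with respect to its own goodwill, and it leaves out the response of the rivals' investments. It is known from \cite{re} and \cite{jv} that this response moves the steady state; see also \cite{sw}. One may still hope that the feedback solutions behave qualitatively like the closed-loop solution. We show that this fails as well.

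Our main result concerns a single game with linear demand, quadratic advertising cost and a compact interval of investments. Its open-loop and closed-loop solutions are unique and convergent. Take any smooth vector field on the $(n-1)$-dimensional simplex which points inward on the boundary. The game has an analytic feedback solution in which every path approaches a surface where total output is almost constant, and on this surface the market shares follow a slowed down copy of the given field, with any prescribed accuracy. The example needs two equalities among its parameters. It also needs either patient firms, in which case the interval may start at zero, or a narrow interval.

The second result needs no such equalities. Under general analytic demand and cost functions and any discount rate, restrict investments to a sufficiently narrow interval around a nondegenerate closed-loop steady state. Then there are symmetric feedback solutions with stable cycles, and with three or more firms there are chaotic ones. In a duopoly chaos is impossible.

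There are many studies of arbitrary or complex economic dynamics, for example, \cite{bm} for optimal growth, \cite{dm} for Markov perfect equilibria of duopoly, and \cite{cm} for adjustment processes. In these three studies the payoffs are chosen to fit the dynamics, and the first two need heavy discounting. In our main result the payoffs are fixed first. \cite{ba} finds cycles and chaos among the equilibria of a given economy with time inconsistent policy makers, in discrete time and with one state variable. The multiplicity of nonlinear feedback solutions of differential games was studied by \cite{tm}, \cite{dw} and \cite{jw}. They have one state variable, so that cycles cannot arise. For games with a stock for each firm, \cite{fm} give conditions for the convergence of open-loop solutions, and \cite{re} and \cite{jv} analyze linear or locally stable feedback solutions. We know of no earlier linear and quadratic game whose feedback solutions approximate arbitrary dynamics.

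We borrow three ideas. The value function of a firm contains a free function of the rivals' states, as in the repeated games of \cite{ls} and \cite{ev}. We solve the HJB equations by the method of majorants, in the form used for Goursat problems \citep{wa}. The dynamics are placed on an attracting simplex, as in \cite{sm}, by perturbing a manifold of rest points, in the spirit of \cite{po}.

The next section describes the model and the example. Section 3 treats its open-loop and closed-loop solutions. In Section 4 we reduce the HJB equations to a fixed point problem. We solve it for the example in Section 5, and for general demand and cost functions in Section 6. In Section 7 we give limits to these results.

\section{The model}

There are $n\geq 2$ symmetric firms with discount rate $\rho>0$. Firm $i$ has goodwill $A_i$, and chooses an output $q_i\geq 0$ and an advertising investment $k_i$. Its instantaneous profit is
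\[p_i(A_i,q_1,\dots,q_n)q_i-c(q_i)-\gamma(k_i),\]
where $\gamma$ is real analytic and $\gamma''>0$. Goodwill moves according to
\[\frac{dA_i}{dt}=k_i+\beta\sum_{j\neq i}k_j-\delta A_i,\qquad \delta>0,\ 0\leq\beta<1.\]
The case without spillover is $\beta=0$. To the model of \cite{ht} we add the bounds
\[k_i\in[\kl,\ku],\qquad 0\leq \kl<\ku.\]

Define $x=(x_1,\dots,x_n)$ by the invertible relation $A_i=x_i+\beta\sum_{j\neq i}x_j$. Then
\[\dot x_i=k_i-\delta x_i.\]
The state space is $\cX=[\kl/\delta,\ku/\delta]^n$. No choice of investments leads out of it. We assume that at each state the static Cournot game has a unique equilibrium $q(x)$, with profits $\pi_i(x)=p_iq_i-c(q_i)$, and that $q$ and $\pi_i$ are real analytic on a neighborhood of $\cX$. Let
\[W_i(x)=\pi_i(x)-\frac{\rho+\delta}{\delta}\gamma(\delta x_i).\]
We write $e_i$ for the $i$-th unit vector and $\one=(1,\dots,1)$.

An \emph{open-loop solution} is a Nash equilibrium in time paths of outputs and investments. A \emph{closed-loop solution} is a Nash equilibrium in which investments are time paths and outputs follow the rule $q(x)$. For $\beta=0$ this is the memoryless closed-loop solution computed in Section 4 of \cite{ht}, who set $\partial k_j/\partial A_i=0$. Its interior steady states satisfy $\partial W_i/\partial x_i=0$.

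A \emph{feedback solution} consists of Lipschitz rules $k_i:\cX\to[\kl,\ku]$ and $C^1$ functions $V_i$ such that, on all of $\cX$,
\begin{equation}
\rho V_i=\max_{k\in[\kl,\ku]}\left\{\pi_i(x)-\gamma(k)+\frac{\partial V_i}{\partial x_i}(k-\delta x_i)+\sum_{j\neq i}\frac{\partial V_i}{\partial x_j}(k_j(x)-\delta x_j)\right\},\label{hjb}
\end{equation}
and $k_i(x)$ attains the maximum. Outputs are $q(x)$. Against these rules Firm $i$ earns at most $\pi_i(x)$ from production. Integrating $\frac{d}{dt}(e^{-\rho t}V_i)$ along any deviation then shows that its payoff is at most $V_i$, with equality if it follows its own rules. Thus the rules form a Nash equilibrium from every initial state.

A feedback solution is \emph{interior} if $\kl<k_i(x)<\ku$ everywhere. A solution or a vector field is \emph{symmetric} if it commutes with all permutations of the firms.

\subsection*{Linear and quadratic example}

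Let
\[p_i=a_0+A_i-Bq_i-D\sum_{j\neq i}q_j,\qquad c(q_i)=cq_i,\qquad \gamma(k_i)=\frac{\alpha}{2}k_i^2,\]
with $0<D\leq B$ and $a_0>c$. This is the example of \cite{ht} with a basic market size $a_0$ added. The first order conditions for outputs are
\begin{equation}
a_0-c+A_i=2Bq_i+D\sum_{j\neq i}q_j.\label{foc}
\end{equation}
Put $S=\sum_jx_j$. As long as outputs are positive,
\begin{equation}
q_i=g(a+x_i-\phi S),\qquad \pi_i=\kappa(a+x_i-\phi S)^2,\label{cour}
\end{equation}
where
\[g=\frac{1-\beta}{2B-D},\quad \kappa=Bg^2,\quad a=\frac{a_0-c}{g[2B+(n-1)D]},\quad \phi=\frac{D-2B\beta}{(1-\beta)[2B+(n-1)D]}.\]

Suppose that $0\leq\beta<D/(2B)$. Then $0<\phi\leq 1/(n+1)$. Let
\[x^{**}=\frac{(1-\phi)a}{\phi(1+n-n\phi)},\qquad y^{**}=\frac{2-\phi}{1+n-n\phi},\qquad L=1+\frac{\phi}{2}.\]
We have $1/n<y^{**}<1$. Choose any $\ell$ with $0<\ell\leq x^{**}/(L-y^{**})$, and let $\bar x=x^{**}+y^{**}\ell$. The \emph{tuned example} is the game with
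\begin{equation}
\alpha=\frac{2\kappa}{\delta(\rho+\delta)},\qquad \ku=\delta\bar x,\qquad \kl=\delta(\bar x-L\ell).\label{tune}
\end{equation}
The largest value of $\ell$ gives $\kl=0$.

We use the coordinates $y_i=(\bar x-x_i)/\ell\in[0,L]$, and write
\begin{equation}
Y=\sum_jy_j,\qquad Y_{-i}=Y-y_i,\qquad \sigma=Y-1.\label{sig}
\end{equation}
The definition of $\bar x$ gives
\begin{equation}
a-\phi S=a_1+\phi\ell\sigma,\qquad a_1=\frac{\phi(\bar x-\ell)}{1-\phi}>0.\label{a1}
\end{equation}
The output $q_i$ in (\ref{cour}) is smallest when $y_i=L$ and $Y_{-i}=0$. There $\sigma>0$ and $x_i\geq 0$. Hence outputs are positive and (\ref{cour}) is valid on $\cX$. By (\ref{tune}),
\[W_i=\pi_i-\kappa x_i^2=\kappa(a-\phi S)(a-\phi S+2x_i).\]
Substitute (\ref{a1}) and $x_i=\bar x-\ell y_i$, and use $y_i=1+\sigma-Y_{-i}$ in the linear term. For a constant $w$ we get
\begin{equation}
W_i=w+2\kappa\ell a_1Y_{-i}+2\kappa\phi\ell^2\,\sigma\left(1-y_i+\frac{\phi}{2}\sigma\right).\label{wlq}
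\end{equation}

For instance, let $n=3$, $B=D=1$, $\beta=0$ and $a_0-c=61$. The largest $\ell$ is $24$, and (\ref{tune}) gives $\alpha=2/[\delta(\rho+\delta)]$ and $k_i\in[0,27\delta]$.

\section{Advertising in the example: Open-loop and closed-loop solutions}

These two solutions behave in the way described by \cite{ht}.

\begin{proposition}\label{p1}
In the tuned example there is, from every initial state, exactly one open-loop solution and exactly one closed-loop solution. They converge to symmetric steady states $x^*\one$ and $x^{**}\one$, respectively, which do not depend on the initial state, and $x^*<x^{**}$.
\end{proposition}

\begin{proof}
In both solutions outputs equal $q(x)$ at almost all times. Differentiating (\ref{foc}) with respect to $x_i$ gives $1=2Bg(1-\phi)-(n-1)Dg\phi$. Hence $2Bg(1-\phi)>1$, and so
\begin{equation}
g<2\kappa(1-\phi),\qquad \frac{1}{2B}<2\kappa.\label{ineq}
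\end{equation}
By integration by parts, the discounted advertising cost of Firm $i$ equals $\int_0^\infty e^{-\rho t}(\kappa x_i^2+\frac{\alpha}{2}\dot x_i^2)dt$ plus a term which depends only on $x_i(0)$.

In the closed-loop case the profit from production is $\pi_i$, whose second derivative in $x_i$ is $2\kappa(1-\phi)^2<2\kappa$. In the open-loop case, maximized over $q_i$, it is $\max\{a_0-c+A_i-D\sum_{j\neq i}q_j,0\}^2/(4B)$, whose second derivative in $x_i$ is at most $1/(2B)<2\kappa$. Thus in both cases the payoff of Firm $i$ is concave in its investment path. The first order conditions are therefore necessary and sufficient. They are
\begin{equation}
k_i(t)=\Pi\left[\frac{\chi}{\alpha}\int_t^\infty e^{-(\rho+\delta)(t'-t)}\big(a+x_i(t')-\phi S(t')\big)dt'\right],\label{ol}
\end{equation}
where $\Pi$ is the projection on $[\kl,\ku]$. Here $\chi=g$ in the open-loop case and $\chi=2\kappa(1-\phi)$ in the closed-loop case.

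The map $x\mapsto x-\phi S\one$ has Euclidean norm one. So the right-hand side of (\ref{ol}), as a function of the path $k$, is a contraction in the supremum norm, with modulus
\[\frac{\chi}{\alpha\delta(\rho+\delta)}=\frac{\chi}{2\kappa}\leq 1-\phi.\]
This gives existence and uniqueness. The same estimate gives a unique stationary solution $k^\infty$, which is therefore symmetric. It also shows that $d=\limsup_{t\to\infty}|k(t)-k^\infty|$ satisfies $d\leq(1-\phi)d$. Thus $d=0$.

The stationary value of $x_i$ is the fixed point of the increasing contraction $x\mapsto\frac{\chi}{2\kappa}[a+(1-n\phi)x]$, projected on $[\kl/\delta,\ku/\delta]$. In the closed-loop case it is the interior point $x^{**}$. By (\ref{ineq}) it is smaller in the open-loop case.
\end{proof}

\section{Advertising in a dynamic oligopoly: Construction of feedback solutions}

We return to the general model. Take coordinates $y_i=(x^0-x_i)/\ell$ with $\ell>0$, in which $\cX$ is a cube $\cC=[y_-,y_+]^n$. We keep the notation (\ref{sig}), and write $\partial_i=\partial/\partial y_i$. For constants $w$, $\mu\neq 0$ and $\ep>0$, define $R_i$ by
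\begin{equation}
W_i=w+\mu(Y_{-i}+\ep R_i).\label{R}
\end{equation}
We look for a feedback solution whose law of motion is $\dot y=\rho\ep F(y)$, that is,
\begin{equation}
k_i=\delta x_i-\rho\ep\ell F_i(y).\label{k}
\end{equation}
With these $k_i$, let
\begin{align*}
T_i&=\frac{\rho\ell}{\mu\ep}\big[\gamma'(\delta x_i)-\gamma'(k_i)\big],\\
\Lambda_i&=\frac{1}{\mu\ep}\big[\gamma(\delta x_i)-\gamma(k_i)+\gamma'(k_i)(k_i-\delta x_i)\big].
\end{align*}
Let $\Sigma$ be the hyperplane $\sigma=0$, and let $P_iy=y-\sigma e_i$ be the projection on $\Sigma$ along the $i$-th axis. Define
\[(I_if)(y)=\int_0^\sigma f(P_iy+te_i)\,dt.\]
Then $\partial_iI_if=f$, and $I_if=0$ on $\Sigma$. Finally, let $M$ be the matrix given by $(Mv)_i=\sum_{j\neq i}v_j$. It is invertible, and $(M^{-1}v)_i=\frac{1}{n-1}\sum_jv_j-v_i$.

Choose polynomials $h_1,\dots,h_n$ such that $h_i$ does not depend on $y_i$. They are the free part of the construction. Define a map $\Phi$ by
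\begin{equation}
\big(M\Phi(F)\big)_i=h_i-R_i+I_iT_i-\Lambda_i-\ep\sum_{j\neq i}\big(\partial_jh_i+\partial_jI_iT_i\big)F_j.\label{phi}
\end{equation}
We say that $F$ is \emph{inward} if $F_i>0$ on the face $y_i=y_-$ of $\cC$ and $F_i<0$ on the face $y_i=y_+$, for all $i$.

\begin{lemma}\label{l1}
Let $F$ be analytic on a convex open set containing $\cC$ and all $P_i\cC$, and let $F=\Phi(F)$. Suppose that $F$ is inward and that
\begin{equation}
\frac{\rho\ep}{\delta}|\partial_iF_i|<1\ \text{on }\cC,\qquad i=1,\dots,n.\label{slope}
\end{equation}
Then (\ref{k}) is an interior analytic feedback solution.
\end{lemma}

\begin{proof}
We have $k_i=\delta x^0-\delta\ell\,(y_i+\frac{\rho\ep}{\delta}F_i)$. The expression in parentheses increases in $y_i$. It is larger than $y_-$ at $y_i=y_-$ and smaller than $y_+$ at $y_i=y_+$. Thus $\kl<k_i<\ku$. Let
\[u_i=h_i+I_iT_i,\qquad V_i=\frac{\gamma(\delta x_i)}{\delta}+\frac{w+\mu(Y_{-i}+\ep u_i)}{\rho}.\]
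Since $\partial_iu_i=T_i$, we get $\partial V_i/\partial x_i=\gamma'(k_i)$. Therefore $k_i$ is the unique maximizer in (\ref{hjb}). For $j\neq i$,
\[\frac{\partial V_i}{\partial x_j}(k_j-\delta x_j)=\mu\ep(1+\ep\partial_ju_i)F_j.\]
Hence the right-hand side of (\ref{hjb}) is
\[\pi_i-\gamma(\delta x_i)+\mu\ep\Big[\Lambda_i+\sum_{j\neq i}(1+\ep\partial_ju_i)F_j\Big].\]
The equation $F=\Phi(F)$ says that the bracket equals $u_i-R_i$. By (\ref{R}) the whole expression is then $\rho V_i$.
\end{proof}

The term $\partial_jI_iT_i$ in (\ref{phi}) differentiates in one direction and integrates in another, so $\Phi$ does not act on $C^r$ functions. It does act on the following space, which is constructed in Appendix.

\begin{lemma}\label{l2}
There are a bounded convex open set $\Omega\supset\cC$ with $P_i\Omega\subset\Omega$ for all $i$, and a Banach algebra $\cB$ of analytic functions on $\Omega$, depending only on $\cC$, such that
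\begin{enumerate}
\item $\cB$ contains all polynomials;
\item every $C^r$ norm on a compact subset of $\Omega$ is bounded by a multiple of the norm of $\cB$;
\item $I_i$ and $\partial_jI_i$ are bounded operators on $\cB$ for all $i$ and $j$.
\end{enumerate}
\end{lemma}

We will obtain $F\in\cB^n$ by iterating $\Phi$, and $\one/n$ will lie in $\cC$. If $h=(h_1,\dots,h_n)$ is symmetric, then $\Phi$ preserves symmetry near $\one/n$, and so, by analyticity, on $\cC$. In that case iteration from a symmetric field gives a symmetric solution.

\section{Advertising in the example: Feedback solutions with arbitrary dynamics}

In the tuned example $\cC=[0,L]^n$. It contains the simplex
\[\Delta=\Big\{s\in\R^n:\ s_i\geq 0,\ \sum_is_i=1\Big\}.\]
At $y=s\in\Delta$ we have $q_i=g(a_1+\bar x-\ell s_i)$. Thus total output is constant on $\Delta$, and $s$ is an affine coordinate for the market shares. In the numerical instance of Section 2, $q_i=28-24s_i$.

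A \emph{share dynamics} is a smooth map $X:\Delta\to\R^n$ such that $\sum_iX_i=0$, and $X_i(s)>0$ whenever $s_i=0$. The following is our main result.

\begin{proposition}\label{p2}
There is $\nu_0>0$, depending only on $n$ and $\phi$, with the following property. Fix a tuned example such that
\begin{equation}
\frac{\rho}{\delta}\cdot\frac{\ku-\kl}{\ku}\leq\nu_0.\label{small}
\end{equation}
Let $X$ be any share dynamics, $r\geq 1$ an integer and $\xi>0$. Then, for every sufficiently small $\tau>0$, there are an interior analytic feedback solution and a function $\psi$ on $\Delta$ with $\|\psi\|_{C^r}<\xi$ such that
\begin{enumerate}
\item the surface $\Delta_\psi=\{(1+\psi(s))s:s\in\Delta\}\subset\cC$ is forward invariant, and the path from every initial state approaches it exponentially;
\item on $\Delta_\psi$ the motion is $\dot s=\tau\tilde X(s)$, where $\|\tilde X-X\|_{C^r}<\xi$;
\item if $X$ is symmetric, so is the solution.
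\end{enumerate}
\end{proposition}

Condition (\ref{small}) holds with $\kl=0$ if $\rho\leq\nu_0\delta$. It holds for any $\rho$ if $\ell$ is small.

\begin{proof}
By $C^r$ approximation, and averaging over permutations in the symmetric case, we may assume that $X$ is a polynomial on $\Sigma$. From (\ref{wlq}), equation (\ref{R}) holds with
\[\mu=2\kappa\ell a_1,\qquad \ep=\frac{\phi\ell}{a_1}=\frac{(1-\phi)\ell}{\bar x-\ell},\qquad R_i=\sigma\left(1-y_i+\frac{\phi}{2}\sigma\right).\]
Since $\gamma$ is quadratic,
\[T_i=\theta F_i,\qquad \Lambda_i=\frac{\ep\theta}{2}F_i^2,\qquad \theta=\frac{\alpha\rho^2\ell^2}{\mu}=\frac{\rho^2\ep}{\delta(\rho+\delta)\phi}.\]
From $\bar x\geq L\ell$ we get $\bar x-\ell\geq\bar x(L-1)/L$, and so $\ep\leq\frac{2}{\phi}\cdot\frac{\ku-\kl}{\ku}$. Therefore
\begin{equation}
\ep\leq\frac{2}{\phi},\qquad \frac{\rho\ep}{\delta}\leq\frac{2\nu_0}{\phi},\qquad \theta\leq\frac{2\nu_0}{\phi^2}.\label{par}
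\end{equation}
For a parameter $\eta$ take $h_i=-\eta X_i\circ P_i$, which does not depend on $y_i$. Denote the map (\ref{phi}) by $\Phi_\eta$. Let
\[\hat F_i=\sigma(b\sigma-y_i),\qquad b=\frac{1-\phi/2}{n-1}.\]
Then $(M\hat F)_i=\sigma[(1-\frac{\phi}{2})\sigma-Y_{-i}]=-R_i$. Thus
\begin{equation}
\big(M(\Phi_\eta(F)-\hat F)\big)_i=h_i+\theta I_iF_i-\frac{\ep\theta}{2}F_i^2-\ep\sum_{j\neq i}\big(\partial_jh_i+\theta\,\partial_jI_iF_i\big)F_j.\label{philq}
\end{equation}

\emph{Step 1. A field for which all points of $\Sigma$ are rest points.}
Let $\eta=0$. In this step $C$ denotes constants which depend only on $n$ and $\phi$. Consider the closed unit ball around $\hat F$ in $\cB^n$. By Lemma \ref{l2} and (\ref{par}), on this ball both the norm and the Lipschitz constant of $\Phi_0-\hat F$ are at most $C\theta$. Take $\nu_0$ so small that $C\theta\leq 1/2$. Then the iterates of $\hat F$ converge to a fixed point $F^0$, and $\|F^0-\hat F\|\leq C\theta$.

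Suppose that $F=0$ on $\Sigma$. Then $I_iF_i$ vanishes on $\Sigma$ together with its gradient. By (\ref{philq}) the same is true of $\Phi_0(F)-\hat F$, and in particular $\Phi_0(F)=0$ on $\Sigma$. By induction and passage to the limit, $F^0-\hat F$ vanishes on $\Sigma$ together with its gradient. Taylor's formula on the segment from $P_ny$ to $y$ yields
\begin{equation}
F^0_i=\sigma\big(b_i(y)\sigma-y_i\big),\qquad |b_i-b|\leq C\theta\ \text{on }\cC,\label{f0}
\end{equation}
with analytic functions $b_i$. Note that
\[b(nL-1)\leq\left(1-\frac{\phi}{2}\right)(1+\phi)<L.\]
Decrease $\nu_0$ so that $F^0$ satisfies (\ref{slope}) and
\begin{equation}
0<b_i(y)<\frac{L}{nL-1}\quad\text{on }\cC.\label{bi}
\end{equation}
This fixes $\nu_0$. The field $X$ has not been used so far.

On the face $y_i=0$ we have $F^0_i=b_i\sigma^2$. On the face $y_i=L$ we have $0<\sigma\leq nL-1$, and so $F^0_i<0$. Moreover,
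\begin{equation}
\sum_iF^0_i=-\omega\sigma,\qquad \omega=Y-\sigma\sum_ib_i>0\ \text{on }\cC.\label{om}
\end{equation}
Indeed, if $\sigma\leq 0$, the two terms of $\omega$ are nonnegative and not both zero. If $\sigma>0$, then $Y/\sigma\geq nL/(nL-1)>\sum_ib_i$ by (\ref{bi}). On $\Sigma$ we have $\omega=1$.

\emph{Step 2. Perturbation.}
The map $(\eta,F)\mapsto\Phi_\eta(F)$ is a continuous polynomial, and its derivative in $F$ at $(0,F^0)$ has norm at most $1/2$. For small $\eta$, $\Phi_\eta$ is still a contraction of the ball. By the implicit function theorem its fixed point has the form
\[F^\eta=F^0+\eta G^\eta,\]
where $G^\eta\in\cB^n$ is analytic in $\eta$. It is symmetric if $X$ is.

Restrict (\ref{philq}), with $F=F^\eta$, to $\Sigma$, and differentiate at $\eta=0$. The term $I_iF_i$ is zero on $\Sigma$ for all $\eta$. Each of the terms after it is a product of two factors which vanish on $\Sigma$ at $\eta=0$. Hence $MG^0=-X$ on $\Sigma$. Since $\sum_iX_i=0$, we also have $MX=-X$. Therefore
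\begin{equation}
G^0=X\quad\text{on }\Sigma.\label{g0}
\end{equation}

Let $\eta>0$ be small. On the face $y_i=0$ we have $F^\eta_i=b_i\sigma^2+\eta G^\eta_i$. Where this face meets $\Sigma$, $G_i^0=X_i>0$. By compactness there is $\sigma_1>0$, independent of $\eta$, such that $G^\eta_i>0$ on the part of the face with $|\sigma|\leq\sigma_1$. On the rest of the face $b_i\sigma^2$ is bounded away from zero. So $F^\eta_i>0$ on the whole face. The inequality $F^\eta_i<0$ on the face $y_i=L$ and condition (\ref{slope}) hold by continuity. By Lemma \ref{l1}, $F^\eta$ gives an interior analytic feedback solution.

\emph{Step 3. The dynamics.}
For $y\neq 0$ write $y=(1+\sigma)s$ with $s\in\Sigma$. Let a prime denote the derivative with respect to $\rho\ep t$. From (\ref{f0}) and (\ref{om}),
\begin{align}
\sigma'&=-\omega\sigma+\eta\sum_jG^\eta_j,\label{ds}\\
(1+\sigma)s_i'&=\sigma^2\Big(b_i-s_i\sum_jb_j\Big)+\eta\Big(G^\eta_i-s_i\sum_jG^\eta_j\Big).\label{dsh}
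\end{align}

We use the following case of Theorem 9.1 of \cite{fe}. Suppose that a smooth family of vector fields vanishes on a hypersurface at $\eta=0$, and that the remaining eigenvalue of its Jacobian there is negative. Then, for small $\eta$, the field is tangent to a graph over a neighborhood of any given compact piece of the hypersurface. The graph has any prescribed finite smoothness, jointly in the base point and $\eta$, and it lies in the hypersurface at $\eta=0$.

Here the remaining eigenvalue is $-1$. We obtain a graph $\sigma=\psi(s,\eta)$ over a neighborhood of $\Delta$, of class $C^{r+1}$, with $\psi(s,0)=0$. Thus $\|\psi(\cdot,\eta)\|_{C^r}=O(\eta)$, and $\Delta_\psi\subset\cC$ because $L>1$. On the graph the first term on the right-hand side of (\ref{dsh}) is $O(\eta^2)$. By (\ref{g0}),
\[s'=\eta\big(X(s)+O(\eta)\big)\quad\text{in }C^r.\]
This is the motion in part 2, with $\tau=\rho\ep\eta$.

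Finally, let $v=\sigma-\psi(s,\eta)$. Then $v'$ is a $C^1$ function of $(s,\sigma,\eta)$ which vanishes when $v=0$. Its derivative in $\sigma$ is $-1$ at $\sigma=\eta=0$. Hence there is $\sigma_2\in(0,1)$ such that, for all small $\eta$,
\[vv'\leq-\tfrac12v^2\quad\text{whenever }s\in\Delta,\ |\sigma|\leq\sigma_2.\]
By (\ref{om}) and (\ref{ds}), for small $\eta$ every path in $\cC$ enters the strip $|\sigma|\leq\sigma_2$ in bounded time and stays there. Since paths stay in $\cC$, $s$ stays in $\Delta$. This proves part 1.
\end{proof}

Take $\beta=0$ and $X(s)=\one/n-s$. We get a stable symmetric steady state with $y_i$ close to $1/n$, while the closed-loop steady state has $y_i=y^{**}>1/n$. This already contradicts Proposition 2 of \cite{ht}.

To describe other choices of $X$, we say that a feedback solution \emph{contains} a compact hyperbolic set of a vector field if its own law of motion has a hyperbolic set which is orbit equivalent to it, and which is attracting if the original set is. Hyperbolic rest points are included. Recall that a compact hyperbolic set persists up to orbit equivalence under $C^1$-small changes of the field, and that an attracting one stays attracting \citep[Chapter 18]{kh}.

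\begin{corollary}
Fix a tuned example satisfying (\ref{small}). Every compact hyperbolic set of a smooth vector field on $\R^{n-1}$ is contained in a symmetric interior analytic feedback solution of this game.
\end{corollary}

\begin{proof}
Map a ball which contains the set affinely into the part of $\Delta$ where $s_1>\dots>s_n>0$. Copy the field to the images of this ball under permutations, which are disjoint. Join the copies to the field $\one/n-s$ by a symmetric cutoff. This gives a symmetric share dynamics. Apply Proposition \ref{p2} with $r=1$ and small $\xi$. The direction transversal to $\Delta_\psi$ is uniformly contracting, so that hyperbolicity and attraction hold in $\cC$ as well.
\end{proof}

Thus one game has symmetric feedback solutions with arbitrarily many stable steady states. If $n\geq 3$ it has solutions with arbitrarily many stable cycles. If $n\geq 4$ it has solutions with strange attractors, such as the suspension of the attractor of \cite{pl}.

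\section{Feedback solutions under general demand and cost functions}

We now drop the linear and quadratic form and the tuning (\ref{tune}). Let $x^{**}>0$ be a symmetric closed-loop steady state, so that $\partial W_i/\partial x_i=0$ at $x^{**}\one$. We call it \emph{nondegenerate} if at this point
\[m=\frac{\partial\pi_i}{\partial x_j}\neq 0\quad(j\neq i),\qquad \det H\neq 0,\qquad\text{where }H_{ij}=\frac{\partial^2W_i}{\partial x_i\partial x_j}.\]

For $\beta=0$ and positive outputs, $m\neq 0$ follows from three assumptions of \cite{ht}: $\partial p_i/\partial q_j<0$, the strict second order condition for output, and a positive effect of $A_i$ on the marginal revenue of Firm $i$. Indeed, by the envelope theorem $m=0$ means $\sum_{l\neq i}\partial q_l/\partial A_j=0$. The first order condition of Firm $i$ then gives $\partial q_i/\partial A_j=0$, for every $i\neq j$. Hence $\partial q_j/\partial A_j=0$ too, which contradicts the first order condition of Firm $j$.

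We consider the intervals
\begin{equation}
[\kl,\ku]=[\delta(x^{**}-\ell),\ \delta(x^{**}+\ell)],\label{band}
\end{equation}
and the coordinates $y_i=(x^{**}-x_i)/\ell$, so that $\cC=[-1,1]^n$. Let $N=H/m$.

\begin{lemma}\label{l3}
Let $x^{**}$ be nondegenerate, and let $\hat F$ be a smooth symmetric inward field on $\cC$ such that
\begin{equation}
\partial_i(M\hat F)_i=(Ny)_i,\qquad i=1,\dots,n.\label{cond}
\end{equation}
Let $\xi>0$. For all sufficiently small $\ell$ there is a symmetric interior analytic feedback solution with law of motion $\dot y=\rho\ell F(y)$, where $\|F-\hat F\|_{C^1}<\xi$.
\end{lemma}

\begin{proof}
In (\ref{R}) take $w=W_i(x^{**}\one)$, $\mu=-m\ell$ and $\ep=\ell$. A convergent power series can be evaluated at small elements of a Banach algebra. So the Taylor series of $W_i$ gives $R_i=R^0_i+O(\ell)$ in $\cB$, where $R^0_i$ is a quadratic form with
\begin{equation}
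\partial_iR^0_i=-(Ny)_i.\label{r0}
\end{equation}
Let $h=M\hat F+R^0$. By (\ref{cond}), $h_i$ does not depend on $y_i$. After a $C^1$-small change of $\hat F$ we may assume that $h$ is a symmetric polynomial field with this property.

Since $k_i-\delta x_i=-\rho\ell^2F_i$, we can write
\[T_i=\ell F_i\,\Theta_1(\ell y_i,\ell^2F_i),\qquad \Lambda_i=\ell^2F_i^2\,\Theta_2(\ell y_i,\ell^2F_i),\]
with convergent power series $\Theta_1$ and $\Theta_2$ which do not depend on $\ell$. By (\ref{phi}) and Lemma \ref{l2}, on the unit ball around $\hat F$ in $\cB^n$ both the norm and the Lipschitz constant of $\Phi-\hat F$ are $O(\ell)$. Hence $\Phi$ has a symmetric fixed point $F=\hat F+O(\ell)$. For small $\ell$ it is inward and satisfies (\ref{slope}), and Lemma \ref{l1} applies.
\end{proof}

We call a vector field \emph{chaotic} if it has a hyperbolic set which is orbit equivalent to a suspension of a subshift of finite type with positive entropy. By Theorem 1 of \cite{ww}, whose proof is computer-assisted, the R\"ossler system
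\begin{equation}
\dot\zeta_1=-\zeta_2-\zeta_3,\qquad \dot\zeta_2=\zeta_1+0.2\zeta_2,\qquad \dot\zeta_3=0.2+\zeta_3(\zeta_1-5.7)\label{ros}
\end{equation}
is chaotic.

\begin{proposition}\label{p3}
Let $\rho$ and $\delta$ be any positive numbers, let $x^{**}$ be a nondegenerate closed-loop steady state, and let investments be restricted to (\ref{band}).
\begin{enumerate}
\item For all sufficiently small $\ell$ there is a feedback solution with an asymptotically stable cycle.
\item If $n\geq 3$, for all sufficiently small $\ell$ there is a chaotic feedback solution.
\item Given a compact hyperbolic set of a smooth vector field on $\R^{n-1}$, for all sufficiently small $\ell$ there is a feedback solution which contains it. The bound on $\ell$ may depend on the field and the set.
\end{enumerate}
These solutions are symmetric, interior and analytic.
\end{proposition}

\begin{proof}
Let $Z$ be a smooth field on $\R^n$ such that
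\begin{equation}
\frac{\partial(MZ)_i}{\partial z_i}=\lambda_i\ \text{is constant},\qquad i=1,\dots,n.\label{const}
\end{equation}
We first show that any compact hyperbolic set of $Z$ is contained in a feedback solution for all small $\ell$.

Adding $M^{-1}(d_1z_1,\dots,d_nz_n)$ to $Z$ changes $\lambda$ by $d$. Taking $d$ small, we may assume that the coordinates of $N^{-1}\lambda$ are distinct. Choose $t_0>0$ such that $y^0=t_0N^{-1}\lambda\in(-\frac12,\frac12)^n$. Let $Q$ be a cube which has the hyperbolic set in its interior. For small $\varsigma>0$ define $\hat F$ on $y^0+\varsigma Q$ by
\[\hat F(y^0+\varsigma z)=\varsigma t_0Z(z)-\varsigma^2M^{-1}R^0(z).\]
By (\ref{r0}), $\partial_i(M\hat F)_i=t_0\lambda_i+\varsigma(Nz)_i=(Ny)_i$. So (\ref{cond}) holds on this cube. In the coordinates $z$ the field $\hat F$ is $t_0Z+O(\varsigma)$ in $C^1$, and it therefore has the required hyperbolic set.

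We extend $\hat F$ to $\cC$. The function $(M\hat F)_i+R^0_i$ depends only on $y_{-i}=(y_j)_{j\neq i}$, which ranges over a small cube near $y^0_{-i}$. Since the coordinates of $y^0$ are distinct, these $n$ cubes and their images under permutations are pairwise disjoint for small $\varsigma$. Hence there is one smooth symmetric function $h$ on $[-1,1]^{n-1}$ which extends all $n$ functions. The formula $(M\hat F)_i=h(y_{-i})-R^0_i$ gives a symmetric extension of $\hat F$ which satisfies (\ref{cond}).

Now subtract $f(y_i)$ from $\hat F_i$ for each $i$, where $f$ is smooth and odd, $f=0$ on $[-\frac34,\frac34]$, and $f(1)$ is large. This makes $\hat F$ inward. It changes $(M\hat F)_i$ only by a function of $y_{-i}$, and does not change $\hat F$ on $y^0+\varsigma Q$. Lemma \ref{l3} gives the feedback solution.

It remains to find fields which satisfy (\ref{const}). For part 3, regard the given field as a field $X$ on $\Sigma$, so that $\sum_iX_i=0$. With $\sigma=\sum_jz_j-1$, let
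\[Z=-\frac{\sigma}{n}\one-\eta M^{-1}\big(X_1\circ P_1,\dots,X_n\circ P_n\big).\]
Then (\ref{const}) holds with $\lambda_i=-(n-1)/n$. On $\Sigma$ we have $Z=\eta X$, and on bounded sets $\dot\sigma=-\sigma(1+O(\eta))$. Thus, for small $\eta>0$, the given set is hyperbolic for $Z$, and it is attracting for $Z$ if it is for $X$. Part 3 implies part 1 for $n\geq 3$ and part 2 for $n\geq 4$.

For the two remaining cases consider a field on $\R^n$ of the form
\[\tilde Z(\zeta)=\text{an affine field}+\varphi(\zeta)v,\]
where the scalar function $\varphi$ is constant along a direction $\tilde v$ which is independent of $v$. The vectors $e_1$ and $M^{-1}e_1$ are independent. So there is an invertible matrix $E$ with $Ee_1=\tilde v$ and $EM^{-1}e_1=v$. Let $Z(z)=E^{-1}\tilde Z(Ez)$. Then $MZ$ is an affine field plus $\varphi(Ez)e_1$, and $\varphi(Ez)$ does not depend on $z_1$. Hence (\ref{const}) holds.

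For $n=2$ apply this to the van der Pol system $\dot\zeta_1=\zeta_2+\zeta_1-\zeta_1^3/3$, $\dot\zeta_2=-\zeta_1$, which has an attracting hyperbolic cycle, with $v=e_1$ and $\tilde v=e_2$. For $n=3$ apply it to (\ref{ros}), with $v=e_3$ and $\tilde v=e_2$.
\end{proof}

\section{Limits of the results}

The next proposition shows that three firms are needed for chaos, that an effect of the rivals on profits is needed for multiplicity, and that the arbitrarily slow dynamics of Proposition \ref{p2} cannot fill $n$ dimensions.

\begin{proposition}\label{p4}
Fix a game as in Section 2.
\begin{enumerate}
\item If $n=2$, no feedback solution is chaotic.
\item If $\pi_i$ depends only on $x_i$, there is at most one feedback solution, and its paths are closed-loop solutions.
\item Let $O\subset\cX$ be an open ball on which $\partial W_i/\partial x_i$ is not identically zero. There is $v_0>0$ such that every feedback solution has $\sup_O|\dot x|\geq v_0$.
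\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item By the Poincar\'e-Bendixson theory, a recurrent orbit of a Lipschitz field in the plane is a rest point or a cycle. A chaotic field has other recurrent orbits.

\item $V_i$ is the optimal value of $\int_0^\infty e^{-\rho t}[\pi_i(x_i)-\gamma(k_i)]dt$ subject to $\dot x_i=k_i-\delta x_i$. This problem does not involve the rivals' investments. So $V_i$ is unique, and so is the maximizer in (\ref{hjb}). The resulting path is optimal against any investment paths of the rivals.

\item Suppose that $\sup_O|\dot x|\to 0$ along a sequence of feedback solutions. We may shrink $O$ so that its closure lies in the interior of $\cX$. Then $k_i(x)\to\delta x_i$ uniformly on $O$, and $k_i$ is eventually interior there. For $U_i=V_i-\gamma(\delta x_i)/\delta$, the first order condition gives
\[\frac{\partial U_i}{\partial x_i}=\gamma'(k_i)-\gamma'(\delta x_i)\to 0\quad\text{uniformly on }O.\]
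The path from $x\in O$ converges to the constant path on every bounded time interval. Since profits are bounded, $\rho V_i(x)\to\pi_i(x)-\gamma(\delta x_i)$, that is, $\rho U_i(x)\to W_i(x)$. Hence $W_i$ does not depend on $x_i$ in $O$, a contradiction.\qedhere
\end{enumerate}
\end{proof}

\subsection*{Linear and quadratic example}

Consider the linear and quadratic model without the tuning (\ref{tune}), and with any $\beta\in[0,1)$. By (\ref{cour}), where outputs are positive,
\[\frac{\partial\pi_i}{\partial x_j}=-2Bg\phi\,q_i,\qquad j\neq i.\]
This vanishes exactly when $\beta=D/(2B)$, and then part 2 of Proposition \ref{p4} applies. For every other $\beta$, Proposition \ref{p3} applies at any positive symmetric closed-loop steady state with positive outputs and $\det H\neq 0$. Thus the spillover rate which makes the feedback solution follow the closed-loop solution is $D/(2B)$, and not zero. For $B=D$ it is the threshold $1/2$ familiar from the two-stage game of \cite{aj}.

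\section{Concluding Remark}

Linear demand, strictly convex advertising costs and convergence of the open-loop and closed-loop solutions do not imply that feedback solutions converge, even if strategies are symmetric, analytic, interior and defined on the whole state space. In the tuned example these requirements exclude no hyperbolic dynamics of dimension $n-1$. A general prediction about feedback solutions therefore needs a rule of equilibrium selection.

Our constructions use the bounds on investments, and they reproduce a given vector field only approximately and at a slow speed. We do not know whether similar results hold when investments are unbounded.

\section*{Appendix: Proof of Lemma \ref{l2}}

Use the affine coordinates $z_0=2\sigma$ and $z_j=y_j$, $1\leq j\leq n-1$. Write $\mathsf{D}_j=\partial/\partial z_j$ for $0\leq j\leq n-1$, and put $\mathsf{D}_n=0$. Then
\[\partial_i=2\mathsf{D}_0+\mathsf{D}_i,\qquad i=1,\dots,n.\]
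Let $|z|_1=\sum_j|z_j|$. Choose $r_0$ so large that $\Omega=\{|z|_1<r_0\}$ contains $\cC$. The projection $P_i$ replaces $z_0$ by $0$ and changes at most one other coordinate, by $z_0/2$. Hence $P_i\Omega\subset\Omega$.

For a real formal power series $f$ in $z$, let $[f]_d$ be the largest absolute value at $z=0$ of a partial derivative of $f$ of order $d$. Let $\cB$ be the space of series with
\[\|f\|=\sum_{d\geq 0}\frac{r_0^d}{d!}[f]_d<\infty.\]
It is complete and contains all polynomials. Leibniz's rule gives
\[[f_1f_2]_d\leq\sum_{l=0}^d\binom{d}{l}[f_1]_l\,[f_2]_{d-l},\]
and so $\|f_1f_2\|\leq\|f_1\|\,\|f_2\|$. By the multinomial theorem, the part of $f$ of degree $d$ is bounded by $[f]_d|z|_1^d/d!$. Thus $f$ converges, and is bounded by $\|f\|$, for all complex $z$ with $|z|_1<r_0$. Cauchy's estimates give part 2.

Let $J$ be integration in $z_0$ from $z_0=0$. Then $[Jf]_0=0$ and $[Jf]_{d+1}\leq[f]_d$. It follows that $[\mathsf{D}_jJf]_d\leq[f]_d$, and so
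\[\|J\|\leq r_0,\qquad \|\mathsf{D}_jJ\|\leq 1.\]
Therefore $\partial_iJ=2+\mathsf{D}_iJ$ is invertible on $\cB$, and its inverse has norm at most one. The function $J(2+\mathsf{D}_iJ)^{-1}f$ vanishes on $\Sigma$, and its derivative in $y_i$ is $f$. Since $\Omega$ is convex and $P_i\Omega\subset\Omega$, it equals $I_if$. Consequently,
\[I_i=J(2+\mathsf{D}_iJ)^{-1},\qquad \partial_jI_i=(2+\mathsf{D}_jJ)(2+\mathsf{D}_iJ)^{-1}.\]
These operators have norms at most $r_0$ and $3$, respectively.\qed

\end{document}
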